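\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\up}{^{\uparrow}}

\title{The Lifetime of a Neural Oscillator is Size Times Precision}
\author{Claude}
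\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural oscillators are universal on every finite time interval. However, they have no friction, and so cannot erase the inputs they have received. We ask for how long such a network can approximate an operator with fading memory. For every bounded smooth activation function, we prove that the longest lifetime of a network with $m$ neurons, which tolerates errors of size $\delta$ in its initial state, is of exact order $m\log(1/\delta)$, provided that $m$ is large and $\delta$ is polynomially small in $m$. In particular, a fixed number of neurons suffices for every finite horizon. For an exact initial state and an infinite horizon, the answer depends on the activation function. With $\tanh$ or $\sin$, no neural oscillator does better than a constant output. With an activation function that is a nonlinear polynomial on some interval, such as the Duffing nonlinearity, neural oscillators are universal uniformly for all time.
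\end{abstract}

\section{Introduction}

Networks of oscillators underlie several sequence models \cite{cornn,unicornn,linoss}, as well as proposals for analog learning devices \cite{wright}. Lanthaler, Rusch and Mishra \cite{LRM} isolated a common core of these architectures, the \emph{neural oscillator}, and proved that it approximates causal and continuous operators on any finite interval $[0,T]$. A neural oscillator is undamped. This is often seen as an advantage, since its dynamics can be run backwards and old inputs are not attenuated.

Many operators of interest behave in the opposite way. A filter, a delay line or a stable control system has \emph{fading memory}, and is meant to process an input stream of indefinite length. Dissipative models approximate such operators uniformly for all time. This goes back to Boyd and Chua \cite{BC}, and was recently proved for contracting recurrent networks with any Lipschitz non-affine activation function \cite{AOR}.

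Without damping, the available constructions grow with the horizon. The proof in \cite{LRM} stores the entire input in a bank of harmonic oscillators. In its quantitative version, due to Huang, Zuev, Xia and Beer \cite{HZXB}, $M$ frequencies reconstruct the input with error $O(T\log^2M/M)$. Likewise, the linear lossless approximations of Sandberg, Delvenne and Doyle \cite{SDD} use a number of states proportional to $T$. Landauer's principle \cite{landauer} suggests that some such cost is unavoidable, and MacKay et al.\ \cite{mackay} made this point for reversible recurrent networks in discrete time and finite precision. A continuous state, however, has room for infinitely many bits, so counting states does not decide what a differential equation can do.

For how long, then, can a frictionless network act as if it forgets? We answer this question as follows.
\begin{itemize}
\item We prove a \emph{lifetime law}. With $m$ neurons and tolerance $\delta$ in the initial state, the longest achievable horizon is of order $m\log(1/\delta)$. The upper bound allows arbitrary weights, and an explicit construction attains it. Thus size and digits of precision can be traded for each other, and the size need not grow with $T$.
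\item We prove that with the activation functions $\tanh$ and $\sin$, the two examples named in \cite{LRM}, universality \emph{fails completely} on $[0,\infty)$. No robustness and no bound on the hidden state are assumed.
\item We prove that universality \emph{holds} on $[0,\infty)$ if the activation function is a nonlinear polynomial on some interval. Hence reversibility alone does not prevent a network from forgetting forever.
\end{itemize}

\section{Neural Oscillators}

\paragraph{General form.} Following \cite{LRM}, a \textbf{neural oscillator} with $m$ neurons maps an input $u(t)\in\R^p$ to an output $z(t)\in\R^q$ through
\begin{equation}\label{eq:osc}
\ddot y(t)=\sigma\big(Wy(t)+Vu(t)+b\big),\qquad z(t)=Ay(t)+c,\qquad y(t)\in\R^m .
\end{equation}
The activation function acts componentwise, and we always assume $\sigma\in C^\infty(\R)$, $\sigma(0)=0$ and $\sigma'(0)=1$. The oscillator \emph{starts from rest} if $y(0)=\dot y(0)=0$. The multi-layer oscillators of \cite{LRM} are a special case with triangular $W$. Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the induced matrix norm.

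\paragraph{Newton systems.} Our constructions pass through systems of the form
\begin{equation}\label{eq:newton}
\ddot Y=\cF(Y,u),\qquad Y(0)=Y_0,\quad \dot Y(0)=0,
\end{equation}
in which the force depends neither on time nor on velocity. If $\cF(Y,u)=B\sigma(W'Y+Vu+b')$, then $Y$ is an affine read-out of a neural oscillator starting from rest, namely
\begin{equation}\label{eq:lift}
Y=Y_0+By,\qquad \ddot y=\sigma\big(W'(Y_0+By)+Vu+b'\big).
\end{equation}

\subsection{Two Examples}

\paragraph{A stiff spring.} The oscillator $\ddot z=\omega^2(u-z)$, with $\omega$ large, appears to implement the identity. Yet the input $u=\omega^{-1}\sin(\omega t)$ produces oscillations of amplitude about $t/2$, whatever the stiffness. Long horizons are therefore a problem even for operators without memory.

\paragraph{Damping in disguise.} If $\ddot y=-\omega^2y+e^{\gamma t}u$, then $x=e^{-\gamma t}y$ solves $\ddot x+2\gamma\dot x+(\omega^2+\gamma^2)x=u$. This classical substitution is associated with the Hamiltonian descriptions of friction by Bateman, Caldirola and Kanai \cite{bateman,caldirola,kanai}. It replaces friction by an exponentially growing range of values. We will see that a variant of it is optimal.

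\section{The Lifetime of Neural Oscillators}

\subsection{Setting}

\paragraph{Input signals.} We consider the input set
\[
K:=\big\{u:[0,\infty)\to[-1,1]^p \;\big|\; u \text{ is $1$-Lipschitz and } u(0)=0\big\},
\]
and extend each $u\in K$ by zero to negative times. The \emph{history} of $u$ at time $t$ is $u_t(\tau):=u(t-\tau)$. It belongs to the set $\cH$ of $1$-Lipschitz functions $[0,\infty)\to[-1,1]^p$, which is compact and metrizable under locally uniform convergence.

\paragraph{Operators of interest.} As in \cite{BC}, an operator $\Phi$ has \textbf{fading memory} if
\[
\Phi(u)(t)=\Psi(u_t)\quad\text{for a continuous map }\Psi:\cH\to\R^q .
\]
The best constant output approximates $\Phi$ with uniform error
\[
\rad(\Phi):=\tfrac12\max_{h,h'\in\cH}|\Psi(h)-\Psi(h')| ,
\]
so only accuracies $\epsilon<\rad(\Phi)$ are of interest.

\paragraph{Lifetime.} Fix $\Phi$, $\sigma$ and $\epsilon$. The \textbf{lifetime} $T^*(m,\delta)$ is the supremum of all $T\ge0$ for which some neural oscillator with at most $m$ neurons satisfies
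\[
|\Phi(u)(t)-z(t)|\le\epsilon\qquad\text{whenever } u\in K,\quad 0\le t<T,\quad |y(0)|,|\dot y(0)|\le\delta .
\]
The weights are unrestricted, and may depend on $T$ and $\delta$. A bounded activation function limits the acceleration of each neuron, and thereby fixes the scale on which $\delta$ is measured.

\subsection{Main Theorems}

\begin{theorem}[Lifetime law]\label{thm:law}
Let $\sigma$ be bounded, let $\Phi$ have fading memory, and let $0<\epsilon<\rad(\Phi)$. There are constants $C_1,C_2,m_0,\kappa>0$, depending only on $\Phi,\sigma,\epsilon$, such that
\[
C_1\, m\log(1/\delta)\;\le\; T^*(m,\delta)\;\le\; C_2\, m\log(1/\delta),\qquad\forall\, m\ge m_0,\quad 0<\delta\le m^{-\kappa}.
\]
Moreover, $T^*(m,\delta)\le C_2\,m\log(2m/\delta)$ for all $m\ge1$ and $0<\delta\le1$.
\end{theorem}

For example, a horizon $T$ is reached by $m_0$ neurons with tolerance $e^{-O(T)}$, and by $O(T/\log T)$ neurons with tolerance $T^{-O(1)}$. Letting $\delta\to0$ gives $T^*(m_0,0)=\infty$. This does not say whether a \emph{single} network can remain accurate forever, which is the subject of the next two theorems.

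\begin{theorem}[Failure of universality for all time]\label{thm:no}
Let $\sigma=\tanh$ or $\sigma=\sin$, and let $\Phi$ have fading memory. Every neural oscillator starting from rest satisfies
\[
\sup_{u\in K}\,\sup_{t\ge0}\,|\Phi(u)(t)-z(t)|\;\ge\;\rad(\Phi).
\]
\end{theorem}

\begin{theorem}[Universality for all time]\label{thm:yes}
Assume that $\sigma$ agrees on some open interval with a polynomial of degree at least two. For every $\Phi$ with fading memory and every $\epsilon>0$, there is a neural oscillator starting from rest whose solutions exist for all $u\in K$ and $t\ge0$, and satisfy
\[
\sup_{u\in K}\,\sup_{t\ge0}\,|\Phi(u)(t)-z(t)|\;\le\;\epsilon .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:yes} covers the Duffing nonlinearity $\sigma(x)=x+x^3$. It also covers arbitrarily small modifications of $\tanh$, obtained by gluing in a Taylor polynomial on a short interval. For such a bounded $\sigma$, Theorem \ref{thm:law} shows that the resulting network tolerates no ball of initial states, however small.
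\end{remark}

\subsection{Outline of the Proofs}

The proofs rest on four lemmas. Complete arguments are given in the Supplementary Material (\textbf{SM}).

\paragraph{Accuracy forces the reachable volume to grow exponentially.} Let $E\ne\{0\}$ be a subspace of $\R^m$, and consider
\begin{equation}\label{eq:gen}
\ddot e=f(t,e,u),\qquad z=\Pi(t,e),\qquad e(t)\in E,
\end{equation}
where $f$ is bounded, $C^1$ and $E$-valued, and $\Pi$ is Lipschitz in $e$, uniformly in $t$. Fix a compact set $\cR_0\subset E\times E$ of initial states. Let $\cR(t,\xi)$ be the set of states $(e(t),\dot e(t))$ reached from $\cR_0$ by inputs $u\in K$ with $u(t)=\xi$. This set is compact, and we denote its Lebesgue measure in $E\times E$ by $\mu(t,\xi)$.

\begin{lemma}[Volume Lemma]\label{lem:vol}
Let $\Phi$ have fading memory and let $\epsilon<\rad(\Phi)$. There is $\Delta>0$, depending only on $\Phi$ and $\epsilon$, with the following property. If \eqref{eq:gen} satisfies $|\Phi(u)-z|\le\epsilon$ on $[0,T)$, for all $u\in K$ and all initial states in $\cR_0$, then
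\[
\mu(t+\Delta,0)\ge\tfrac32\,\mu(t,0),\qquad 0\le t<T-\Delta .
\]
\end{lemma}

This is a form of Landauer's principle in which the rate does not depend on the network. The proof, in \textbf{SM} \ref{app:vol}, alternates short forward and backward steps in time, so as to change the current input while barely moving the oscillators. For this reason it also applies to memoryless operators. Bounded forces only allow polynomial growth of the volume, and the upper bound in Theorem \ref{thm:law} follows.

\paragraph{For $\tanh$ and $\sin$, the reachable states are flat.} If the initial state is exact, the reachable set may have volume zero. It could then lie in a submanifold on which the dynamics contract. The next lemma excludes this. Write $F(y,\xi):=\sigma(Wy+V\xi+b)$, and let $\bar y$ be the solution from rest with $u\equiv0$.

\begin{lemma}\label{lem:flat}
Let $\sigma=\tanh$ or $\sigma=\sin$. For each neural oscillator starting from rest, there is a subspace $E\subset\R^m$ such that:
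\begin{enumerate}
\item[(i)] $F(\bar y(t)+e,\xi)-F(\bar y(t),0)\in E$ for all $t\in\R$, $e\in E$ and $\xi\in\R^p$;
\item[(ii)] for some $t_0$ and $\xi_0$, the states $(y-\bar y,\dot y-\dot{\bar y})(t_0)$ reached by inputs $u\in K$ with $u(t_0)=\xi_0$ contain a nonempty open subset of $E\times E$.
\end{enumerate}
\end{lemma}

The proof is in \textbf{SM} \ref{app:flat}. For $\tanh$ it uses the linear independence of shifted activations, in the spirit of the accessibility theory of recurrent networks \cite{ADP,SS}. Shifted sines are linearly dependent, and we rely instead on almost periodicity and time reversal. Lemmas \ref{lem:vol} and \ref{lem:flat} together give Theorem \ref{thm:no}.

\paragraph{A bank of $n$ oscillators only needs damping of order $1/n$.} Harmonic oscillators with frequency spacing $\pi/n$ repeat their response with period $2n$. Very weak damping suppresses these echoes, and it can be disguised as in the second example above.

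\begin{lemma}\label{lem:echo}
Let $\Phi$ have fading memory and let $\epsilon>0$. There are $r\in\mathbb N$, a polynomial $P:\R^{pr}\to\R^q$ and constants $\Omega,\Gamma,n_0\ge1$ with the following property. For every integer $n\ge n_0$, with $\gamma:=\Gamma/n$ and $\omega_j:=\pi j/n$, there are $\alpha_{ij}\in[-1,1]$ such that the signals
\[
x_i(t):=\frac{1}{\cosh\gamma t}\sum_{1\le j\le\Omega n}\alpha_{ij}\int_0^t\sin\big(\omega_j(t-s)\big)\cosh(\gamma s)\,u(s)\,ds
\]
satisfy $|\Phi(u)(t)-P(x_1(t),\dots,x_r(t))|\le\epsilon$ for all $u\in K$ and $t\ge0$.
\end{lemma}

The integrals are the windowed sine transforms of \cite{LRM}, applied to an amplified input. In \textbf{SM} \ref{app:law} we prove the lemma and implement it on $[0,T]$ with $O(n)$ neurons. The only exponential instability has rate $O(1/n)$, so that a tolerance of $(ne^{T/n})^{-O(1)}$ suffices. This is the lower bound in Theorem \ref{thm:law}.

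\paragraph{Quadratic forces can dissipate on an invariant manifold.} The last ingredient is an exact construction.

\begin{lemma}\label{lem:quad}
Let $\Phi$ have fading memory and let $\epsilon>0$. There is a Newton system \eqref{eq:newton}, with $\cF$ a polynomial of degree at most two, whose solutions are bounded uniformly over $u\in K$ and $t\ge0$, and for which an affine function of $Y(t)$ approximates $\Phi(u)(t)$ within $\epsilon$ for all such $u$ and $t$.
\end{lemma}

The proof, in \textbf{SM} \ref{app:quad}, starts from a cascade of damped filters. We multiply the friction terms by $\tanh(\lambda t)$. This makes them compatible with time reversal, as in a Nos\'e--Hoover thermostat \cite{hoover}. We then eliminate all velocities with the help of a rotating clock, which is itself a quadratic Newton system starting from rest. A locally polynomial $\sigma$ represents quadratic forces without error, and Theorem \ref{thm:yes} follows.

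\section{Discussion}

The universality theorem of \cite{LRM} treats the horizon as given. We have determined its price. Up to constants, each unit of time consumes one digit of precision of one neuron, and the digits can be spread over many neurons or concentrated in a few. The growth of the network with $T$ in \cite{LRM,HZXB} can therefore be avoided for operators with fading memory, at a cost in precision that we have identified.

At the infinite horizon, activation functions that are interchangeable on finite intervals behave in opposite ways. This has no counterpart for the contracting networks of \cite{AOR}. The explanation is that a frictionless network with bounded forces can only keep forgetting on an invariant set of volume zero. Polynomial identities can produce a suitable set, whereas $\tanh$ and $\sin$ cannot.

Our results have several limitations. We do not track the dependence of the constants on $\epsilon$, and the two bounds in Theorem \ref{thm:law} are only shown to match for $\delta\le m^{-\kappa}$. The negative results include multi-layer oscillators, but the constructions use a general matrix $W$. Theorems \ref{thm:no} and \ref{thm:yes} do not classify all activation functions. Finally, the negative results concern worst-case inputs and forces that do not depend on velocity. They do not apply to damped models such as \cite{cornn}, and give a reason to include damping in a device that is meant to run without being reset.

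\newpage
\appendix
\begin{center}
{\bf Supplementary Material for:}\\
The Lifetime of a Neural Oscillator is Size Times Precision
\end{center}

\section{Proof of the Volume Lemma \ref{lem:vol}}\label{app:vol}

\begin{proof}
\textbf{Step 0: (Monotonicity)} Since $f$ is bounded and does not depend on $\dot e$, the flow of \eqref{eq:gen} between any two times, for any fixed input, is a volume-preserving diffeomorphism of $E\times E$. An input can be continued linearly from $\xi$ to $\xi'$ in any time of at least $|\xi-\xi'|$. Hence, for $\xi,\xi'\in[-1,1]^p$,
\begin{equation}\label{eq:mono}
\mu(s,\xi)\le\mu(s',\xi')\qquad\text{if } |\xi-\xi'|\le s'-s .
\end{equation}

\textbf{Step 1: (Two test signals)} Let $\eta:=(\rad(\Phi)-\epsilon)/2$, and choose $h_0,h_1\in\cH$ with $|\Psi(h_0)-\Psi(h_1)|=2\rad(\Phi)$. By uniform continuity, there is $\tau\ge1$ such that the values of $\Psi$ at two histories that agree on $[0,\tau-1]$ differ by at most $\eta$. For $i=0,1$, define a $1$-Lipschitz signal on $[0,\tau]$ by
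\[
a_i(s):=s\,h_i(\tau-1)\quad (0\le s\le1),\qquad a_i(s):=h_i(\tau-s)\quad(1\le s\le\tau).
\]
For $\tau\le s<T$, let $D_i(s)$ be the image of $\cR(s-\tau,0)$ under the flow driven by $a_i$ during $[s-\tau,s]$. Then $D_i(s)\subset\cR(s,h_i(0))$ and $\vol\, D_i(s)=\mu(s-\tau,0)$. On $D_i(s)$, the output is within $\epsilon+\eta$ of $\Psi(h_i)$. Thus the outputs on $D_0(s)$ and on $D_1(s)$ are at least $2\eta$ apart.

We set $\Delta:=\tau+3$, fix $0\le t<T-\Delta$, and write $\mu_0:=\mu(t,0)$ and $\mu_1:=\mu(t+\Delta,0)$. By \eqref{eq:mono},
\begin{equation}\label{eq:sandwich}
\mu_0\le\mu(s,\xi)\le\mu_1,\qquad \forall\, s\in[t+\tau,t+\tau+2],\ \xi\in[-1,1]^p .
\end{equation}

\textbf{Step 2: (A time of slow growth)} Let $|f|\le M$, let $L$ be a Lipschitz constant of $\Pi$ in $e$, and choose an integer $N$ with $4ML/N<2\eta$. Put $d:=2/N$ and $\xi_j:=h_0(0)+\frac jN(h_1(0)-h_0(0))$, so that $|\xi_j-\xi_{j-1}|\le d$. Consider
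\[
\ell(s):=\sum_{j=1}^N\big[\mu(s+d,\xi_j)-\mu(s,\xi_j)\big].
\]
The sum of $\ell(s)$ over the $N$ times $s=t+\tau+kd$, $0\le k<N$, telescopes. By \eqref{eq:sandwich}, it is at most $N(\mu_1-\mu_0)$. We fix one of these times with $\ell(s)\le\mu_1-\mu_0$.

\textbf{Step 3: (Forward and backward)} Define a map $Z_j$ of $E\times E$ as follows. Flow forward from time $s$ to $s+d$, with the input moving linearly from $\xi_{j-1}$ to $\xi_j$. Then flow backward to time $s$, with the constant input $\xi_j$. This map preserves volume. The linear input sends $\cR(s,\xi_{j-1})$ into $\cR(s+d,\xi_j)$, and the constant input sends $\cR(s,\xi_j)$ into the same set. Therefore
\[
\vol\big(Z_j\cR(s,\xi_{j-1})\setminus\cR(s,\xi_j)\big)\le\mu(s+d,\xi_j)-\mu(s,\xi_j).
\]
Adding these losses, we find for $Z:=Z_N\circ\dots\circ Z_1$ that
\begin{equation}\label{eq:loss}
\vol\big(Z\cR(s,\xi_0)\setminus\cR(s,\xi_N)\big)\le\ell(s)\le\mu_1-\mu_0 .
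\end{equation}
The difference $w$ of the two trajectories defining $Z_j$ satisfies $w(s+d)=\dot w(s+d)=0$ and $|\ddot w|\le2M$. Hence $Z_j$ changes the position $e$ by at most $Md^2$, whatever the velocity. It follows that $Z$ changes the output at time $s$ by at most $LNMd^2=4ML/N<2\eta$.

\textbf{Step 4: (Conclusion)} By Steps 1 and 3, the sets $ZD_0(s)$ and $D_1(s)$ are disjoint. Each has volume $\mu(s-\tau,0)\ge\mu_0$. The second lies in $\cR(s,\xi_N)$, and by \eqref{eq:loss} so does the first, up to a set of volume $\mu_1-\mu_0$. Thus
\[
\mu_1\ge\mu(s,\xi_N)\ge2\mu_0-(\mu_1-\mu_0),
\]
which is the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

\subsection{The upper bound}

\begin{proof}
Apply Lemma \ref{lem:vol} with $E=\R^m$ and $\cR_0=[-\delta,\delta]^{2m}$, where $\delta\le1$. Let $M:=\max(1,\sup|\sigma|)$. Positions and velocities at time $t$ are bounded by $M(1+t)^2$. For each integer $k\ge1$ with $k\Delta<T$, we obtain
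\[
(3/2)^k(2\delta)^{2m}\le\mu(k\Delta,0)\le\big(2M(1+k\Delta)^2\big)^{2m}.
\]
Taking logarithms gives $k/m\le C\log(1+k/m)+C\log(2m/\delta)$, with $C=C(M,\Delta)$. Since $C\log(1+x)\le x/2+C'$, the first term can be absorbed. Hence $T=O(m\log(2m/\delta))$. For $m\ge2$ and $\delta\le1/m$, we also have $\log(2m/\delta)\le3\log(1/\delta)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:echo}}

\begin{proof}
\textbf{Step 1: (Band-limited features)} Consider the odd real Schwartz functions $k$ with compactly supported Fourier transform. Their restrictions are dense in $L^1(0,\infty)$. Hence the continuous maps $h\mapsto\int_0^\infty k(\tau)h(\tau)\,d\tau$ separate the points of $\cH$. By the Stone--Weierstrass theorem, there are such functions $k_1,\dots,k_r$ and a polynomial $P$ with
\[
\big|\Phi(u)(t)-P(x_1^\circ(t),\dots,x_r^\circ(t))\big|\le\frac\epsilon2,\qquad x_i^\circ(t):=\int_0^tk_i(\tau)u(t-\tau)\,d\tau,
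\]
for all $u\in K$ and $t\ge0$. Choose $\Omega\ge1$ so that all $\hat k_i$ are supported in $[-\pi\Omega,\pi\Omega]$. The $x_i^\circ$ are uniformly bounded, so it suffices to make $x_i-x_i^\circ$ uniformly small.

\textbf{Step 2: (Periodization)} The Fourier series of the $2n$-periodization of $k_i$ is
\[
\sum_{l\in\mathbb Z}k_i(\tau+2nl)=\sum_{1\le j\le\Omega n}\alpha_{ij}\sin(\omega_j\tau),\qquad\alpha_{ij}:=\frac1n\int_\R k_i(\tau)\sin(\omega_j\tau)\,d\tau,
\]
and $|\alpha_{ij}|\le1$ for large $n$. With these coefficients,
\[
x_i(t)=\sum_{l\in\mathbb Z}\int_0^tk_i(\tau+2nl)\,\varrho(t,\tau)\,u(t-\tau)\,d\tau,\qquad\varrho(t,\tau):=\frac{\cosh\gamma(t-\tau)}{\cosh\gamma t}.
\]
For $0\le\tau\le t$, we have $1-\gamma\tau\le\varrho\le\min(1,2e^{-\gamma\tau})$. We compare the term $l=0$ with $x_i^\circ$. In the other terms, we split the integral over $[0,n]$ and the intervals $[(2j-1)n,(2j+1)n]$, $j\ge1$. This gives
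\[
|x_i(t)-x_i^\circ(t)|\le\frac\Gamma n\int_0^\infty\tau|k_i(\tau)|\,d\tau+\int_{|\tau|\ge n}|k_i(\tau)|\,d\tau+2\|k_i\|_{L^1(\R)}\sum_{j\ge1}e^{-(2j-1)\Gamma}.
\]
We conclude by choosing first $\Gamma$ and then $n_0$ large.
\end{proof}

\subsection{The lower bound}

\begin{proof}
Apply Lemma \ref{lem:echo} with accuracy $\epsilon/2$. We may take $n_0\ge\max(2,\Gamma)$ to be an integer. For $n\ge n_0$ and $T>0$, set
\[
\Lambda:=n\,e^{\gamma T},\qquad\text{so that }\Lambda\ge\max(2,n,T).
\]
We call a quantity \emph{moderate} if it is bounded by $\Lambda^a$, uniformly over $u\in K$ and $t\in[0,T]$, with $a$ depending only on $\Phi,\sigma,\epsilon$.

\textbf{Step 1: (A polynomial system)} Consider the Newton system for $Y=(C,S,(U_j)_{j\le\Omega n},Z)$ given by
\begin{equation}\label{eq:poly}
\ddot C=\gamma^2C,\qquad\ddot S=\gamma^2(S-2S^3),\qquad\ddot U_j=-\omega_j^2U_j+Cu,\qquad\ddot Z=\nu^2\big(P(x)-Z\big),
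\end{equation}
where $x_i:=S\sum_j\alpha_{ij}\omega_jU_j$. The initial positions are $C=S=1$, $U_j=0$ and $Z=P(0)$. Then $C=\cosh\gamma t$ and $S=1/\cosh\gamma t$, and the $x_i$ are the signals of Lemma \ref{lem:echo}.

The variables $C,S,U_j$ and their first two derivatives are moderate. Hence so is $\ddot g$, where $g(t):=P(x(t))$. The difference $w=Z-g$ solves $\ddot w+\nu^2w=-\ddot g$ with zero initial data, so $|w|\le T\sup|\ddot g|/\nu$. A moderate choice of $\nu$ therefore gives $|\Phi(u)-Z|\le3\epsilon/4$ on $[0,T]$.

\textbf{Step 2: (Sensitivity)} Let $\tilde Y$ solve \eqref{eq:poly} with errors of size at most $\rho$ in the forces, the initial positions and the initial velocities. We claim that, as long as $|\tilde Y-Y|\le1$ and $t\le T$,
\begin{equation}\label{eq:sens}
|\tilde Y-Y|\le\Lambda^{a_1}\rho,\qquad a_1=a_1(\Phi,\sigma,\epsilon)>0.
\end{equation}
Indeed, $|S|,|\tilde S|\le2$, so the errors in $C$ and $S$ satisfy $|\ddot w|\le25\gamma^2|w|+\rho$. By comparison, $|w|\le\rho(1+T+T^2)e^{5\gamma T}$. Each remaining error solves an equation $\ddot w+\omega^2w=\varphi$, with $\omega=\omega_j$ or $\omega=\nu$, and so
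\[
|w|\le\rho(1+T)+T^2\sup|\varphi| .
\]
For $U_j$, we have $|\varphi|\le\rho+|\tilde C-C|$. For $Z$, we can bound $|\varphi|$ by $\rho$ plus a moderate multiple of the largest error in $S$ and the $U_j$. This proves \eqref{eq:sens}. We fix $\rho:=\Lambda^{-a_1}\min(1/2,\epsilon/4)$.

\textbf{Step 3: (Neurons)} System \eqref{eq:poly} has $O(n)$ scalar equations. Each force is a polynomial of bounded degree, with moderate coefficients, in a bounded number of linear forms of $(Y,u)$. By polarization, it is a sum of a bounded number of moderate multiples of powers $\ell^d$, $d\ge0$. Here each $\ell$ is a linear form in $(Y,u)$, which is moderate within distance $1$ of the trajectories.

Being bounded and nonconstant, $\sigma$ is not a polynomial. For each $d$ we can thus fix $\beta$ with $\sigma^{(d)}(\beta)\ne0$. We use the standard finite difference approximation (see \cite{pinkus}),
\[
\ell^d=\frac{1}{s^d\sigma^{(d)}(\beta)}\sum_{i=0}^d(-1)^{d-i}\binom di\sigma(\beta+is\ell)+O\big(s|\ell|^{d+1}\big),\qquad s|\ell|\le1 ,
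\]
which follows from Taylor's theorem. Taking $1/s$ large but moderate, we obtain a force $B\sigma(W'Y+Vu+b')$ that is within $\rho$ of the force in \eqref{eq:poly}, at all points within distance $1$ of the trajectories. It has at most $C_3n$ neurons, with a constant $C_3\ge1$, and $\|B\|$ is moderate.

Now take the neural oscillator \eqref{eq:lift}, and let its output be the $Z$-component of $\tilde Y:=Y_0+By$. There is a constant $a_2\ge1$ such that $\|B\|\delta\le\rho$ whenever $\delta\le\Lambda^{-a_2}$. For initial states of size at most $\delta$, \eqref{eq:sens} and a continuity argument then give $|\tilde Y-Y|\le\min(1/2,\epsilon/4)$ on all of $[0,T]$. Hence $|\Phi(u)-z|\le\epsilon$ on $[0,T]$.

\textbf{Step 4: (Conclusion)} Let $m\ge m_0:=C_3n_0$ and $\delta\le m^{-\kappa}$, with $\kappa:=2a_2$. Put $n:=\lfloor m/C_3\rfloor$, and define $T$ by $\Lambda=\delta^{-1/a_2}$. Then $\Lambda\ge n^2$, and
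\[
T^*(m,\delta)\ge T=\frac n\Gamma\log\frac\Lambda n\ge\frac{n}{2\Gamma}\log\Lambda\ge\frac{m\log(1/\delta)}{4C_3\Gamma a_2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:no}}\label{app:flat}

\subsection{Proof of Lemma \ref{lem:flat}}

We use two classical facts about a family of real-analytic vector fields and a point $x_0$.
\begin{itemize}
\item \emph{Orbit theorem} \cite{nagano,sussmann}. The points reached from $x_0$ by following the fields forward and backward in time form a connected immersed analytic submanifold $\cO$. Its tangent space $T_x\cO$ consists of the values at $x$ of the Lie algebra generated by the family.
\item \emph{Accessibility theorem} \cite{krener}. The points reached from $x_0$ by following the fields forward only, for a total time of at most $1$, contain a nonempty open subset of $\cO$.
\end{itemize}

\begin{proof}
\textbf{Step 0: (The orbit)} We use coordinates $x=(t,\xi,y,v)\in\R\times\R^p\times\R^m\times\R^m$. Let $\cO$ be the orbit of the origin under the fields
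\[
\sX:=\partial_t+v\cdot\partial_y+F(y,\xi)\cdot\partial_v\qquad\text{and}\qquad\sX\pm\partial_{\xi_k},\quad k=1,\dots,p .
\]
Their forward trajectories of duration at most $1$ are solutions of \eqref{eq:osc}, driven by inputs from $K$. The orbit contains the points $(t,0,\bar y(t),\dot{\bar y}(t))$, $t\in\R$.

Let $\cT$ be the set of analytic vector fields on the ambient space that are tangent to $\cO$. It contains $\sX$ and $\partial_{\xi_k}$, and is closed under Lie brackets and multiplication by analytic functions. By the identity theorem, an analytic field that is tangent along a nonempty open subset of $\cO$ belongs to $\cT$. The time reversal $(t,\xi,y,v)\mapsto(-t,\xi,y,-v)$ fixes the origin and permutes our fields up to sign. It therefore preserves $\cO$ and $\cT$.

Write $G\up:=G\cdot\partial_v$. For $\R^m$-valued functions $G,G'$ of $y$, direct calculation gives
\begin{equation}\label{eq:brackets}
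[G\up,\sX]=G\cdot\partial_y-(DG\,v)\up,\qquad\big[(G')\up,[G\up,\sX]\big]=-(DG\,G'+DG'\,G)\up .
\end{equation}
The second expression is, up to sign, the symmetric product of \cite{LM}.

\textbf{Step 1: (Reduction)} Define
\[
E:=\{e\in\R^m \mid e\up\in\cT\},\qquad G_{e,\zeta}(y):=F(y+e,\zeta)-F(y,0).
\]
Let $e\in E$. Then $e\cdot\partial_y\in\cT$ by \eqref{eq:brackets}. Repeated brackets of the constant field $e\cdot\partial_y+\zeta\cdot\partial_\xi$ with $\sX$ show that, at each $x\in\cO$, the analytic curve
\[
\lambda\mapsto\big(F(y+\lambda e,\xi+\lambda\zeta)-F(y,\xi)\big)\up
\]
has all its derivatives at $\lambda=0$ in $T_x\cO$. Hence it lies in $T_x\cO$. This holds for all $e\in E$ and $\zeta\in\R^p$, and subtracting two instances gives
\begin{equation}\label{eq:Gtan}
G_{e,\zeta}\up\in\cT,\qquad\forall\,e\in E,\ \zeta\in\R^p .
\end{equation}
In the remaining steps, we prove that
\begin{equation}\label{eq:claim}
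G_{e,\zeta}(y)\in E,\qquad\forall\,x\in\cO,\ e\in E,\ \zeta\in\R^p .
\end{equation}
This implies (i). In turn, (i) says that our fields are tangent to the closed submanifold
\[
\cM_E:=\{x\mid y-\bar y(t)\in E,\ v-\dot{\bar y}(t)\in E\},
\]
so that $\cO\subset\cM_E$. The fields $\sX$, $\partial_{\xi_k}$, $e\cdot\partial_y$ and $e\up$, for $e\in E$, belong to $\cT$ and span the tangent spaces of $\cM_E$. Thus $\cO$ is open in $\cM_E$, and the accessibility theorem gives (ii).

\textbf{Step 2: (The case of $\tanh$)} Fix $e\in E$ and $\zeta$. Put $k:=We+V\zeta$, $a(y):=Wy+b$ and $s_i:=\mathrm{sign}(k_i)$. Among the indices with $k_i\ne0$, call $i$ and $j$ equivalent if $|k_i|=|k_j|$ and $s_ia_i=s_ja_j$ on all of $\cO$. For a class $J$, denote these common values by $k_J$ and $a_J$. Let $e_J\in\R^m$ have entries $s_i$ for $i\in J$, and zero otherwise. On $\cO$ we have
\[
G_{\lambda e,\lambda\zeta}(y)=\sum_J\big[\tanh(a_J(y)+\lambda k_J)-\tanh(a_J(y))\big]\,e_J .
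\]
On a dense open subset of $\cO$, the pairs $(a_J(y),k_J)$ are distinct. There, the coefficients in this sum are linearly independent functions of $\lambda$. Indeed, in a nontrivial linear combination, a term with the largest $k_J$ has a pole at $(\mathrm i\pi/2-a_J)/k_J$ that no other term shares. By \eqref{eq:Gtan}, each $e_J\up$ is therefore tangent along this subset. Hence $e_J\in E$, and \eqref{eq:claim} follows.

\textbf{Step 3: (The case of $\sin$: set-up)} Let $\cS$ be the space of trigonometric polynomials $G:\R^m\to\R^m$, with arbitrary real frequency vectors, for which $G\up\in\cT$. Define
\[
\cS(y):=\{G(y)\mid G\in\cS\},\qquad H:=\mathrm{span}\bigcup_{x\in\cO}\cS(y).
\]
By \eqref{eq:Gtan}, it suffices to prove $H\subset E$. We may assume $H\neq\{0\}$. Let $r$ be the largest dimension of $\cS(y)$ on $\cO$. Choose a small connected open set $N\subset\cO$, and $G_1,\dots,G_r\in\cS$ that form a basis of $\cS(y)$ at every $x\in N$. By the identity theorem, the spaces $\cS(y)$ span $H$ as $x$ ranges over any nonempty open subset of $N$.

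This has the following consequence, which we use twice.
\begin{itemize}
\item[($*$)] Let $\Theta(x,g,h)=\sum_k\Theta_k(x,g)e^{\mathrm ik(h)}$ be a finite sum over distinct real linear forms $k$ on $H$. Assume that the coefficients are continuous in the pair $(x,g)$, where $x\in N$ and $g\in\cS(y)$. If, for each pair, $\Theta(x,g,\lambda g)=0$ for all small $\lambda$, then all $\Theta_k$ vanish.
\end{itemize}
To see this, write $g=\sum\alpha_iG_i(y)$. For $k\ne k'$, the function $(k-k')(g)$ is analytic on $N\times\R^r$ and not identically zero. So the numbers $k(g)$ are distinct for a dense set of pairs. For these pairs the exponentials $e^{\mathrm i\lambda k(g)}$ are independent, and ($*$) follows by continuity.

\textbf{Step 4: (A basis invariant under $H$)} We first adapt the argument for geodesic invariance from \cite{lewis}. By \eqref{eq:brackets}, there are analytic functions $\Gamma^l_{ij}$ on $N$ with $DG_iG_j+DG_jG_i=\sum_l\Gamma_{ij}^lG_l$. Consider the following ODE on $N\times\R^r$, with independent variable $\lambda$:
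\[
x'=\sum_i\alpha_i[G_i\up,\sX](x),\qquad\alpha_l'=-\frac12\sum_{i,j}\Gamma_{ij}^l(x)\alpha_i\alpha_j .
\]
Its solutions satisfy $y'=\sum\alpha_iG_i(y)$ and $y''=0$. With $\Xi:=G_1\wedge\dots\wedge G_r$, it follows that
\[
g\wedge\Xi(y+\lambda g)=0\qquad\text{for } x\in N,\ g\in\cS(y)\text{ and small }\lambda .
\]
Group the terms of the trigonometric polynomial $\Xi$ by the restriction of their frequency to $H$. This gives $\Xi=\sum_k\Xi_k$, where $\Xi_k(y+h)=e^{\mathrm ik(h)}\Xi_k(y)$ for all $y\in\R^m$ and $h\in H$. By ($*$), we have $g\wedge\Xi_k(y)=0$ for all $x\in N$ and $g\in\cS(y)$. Thus, on $N$, each $\Xi_k(y)$ is a complex multiple of $\Xi(y)$.

After shrinking $N$, one coordinate of one $\Xi_k$ does not vanish on $N$. Let $U\subset\R^m$ be the open set where it is nonzero, and note that $U+H=U$. Consider the basis of $\cS(y)$ whose corresponding $r\times r$ submatrix is the identity. Its entries are, up to sign, ratios of coordinates of $\Xi$, and hence of $\Xi_k$. The latter ratios are defined on $U$ and invariant under translation by $H$. Taking real parts and projecting orthogonally onto $H$, we obtain analytic maps
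\[
\tilde G_1,\dots,\tilde G_r:U\to H,\qquad\tilde G_i(y+h)=\tilde G_i(y)\quad\forall\,h\in H,
\]
that form a basis of $\cS(y)$ at every $x\in N$.

\textbf{Step 5: (The motion modulo $H$ ignores the input)} Let $G$ be a linear combination of the $\tilde G_i$ with constant coefficients. The field $\sY:=[G\up,\sX]$ is tangent to $N$. By \eqref{eq:brackets}, it takes values in $\{0\}\times\{0\}\times H\times H$, and is invariant under translation by this space. Its flow is therefore $x\mapsto x+\lambda\sY(x)$, and $(D\sY)^2=0$. Pulling $\sX$ back by this flow gives
\[
\big(I-\lambda D\sY(x)\big)\,\sX\big(x+\lambda\sY(x)\big)\in T_x\cO
\]
for $x\in N$ and small $\lambda$. With $g=G(y)$, this vector has the form
\[
\sX(x)+\big(F(y+\lambda g,\xi)-F(y,\xi)\big)\up+\lambda p_1(\lambda)+\lambda^2p_2(\lambda),
\]
where $p_1,p_2$ are trigonometric polynomials. The functions $\lambda^je^{\mathrm i\omega\lambda}$ are linearly independent, so the second term lies in $T_x\cO$ by itself. Here $g$ is an arbitrary element of $\cS(y)$. We apply ($*$) to the component of this term normal to $\cO$, and then the identity theorem, to obtain
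\begin{equation}\label{eq:Htan}
\big(F(y+h,\xi)-F(y,\xi)\big)\up\in\cT,\quad\text{and hence}\quad(D_yF\,h)\up\in\cT,\qquad\forall\,h\in H .
\end{equation}
As in Step 1, repeated brackets with the $\partial_{\xi_k}$ allow us to replace $\xi$ in the first field by any constant $\zeta$. Adding $G_{0,\zeta}\up$, we find that $G_{h,\zeta}\in\cS$ for all $h\in H$. Its values on $\cO$ thus lie in $H$. So (i) holds with $H$ in place of $E$, and consequently $\cO\subset\cM_H$.

\textbf{Step 6: (Time reversal)} On $N$ we now have $G(y)=G(\bar y(t))=:g(t)$. This is an analytic function on the open interval $I$ of values taken by $t$ on $N$. For a pair $\varphi=(h,h')\in H\times H$, define
\[
\sZ[\varphi]:=(h+th')\cdot\partial_y+h'\cdot\partial_v .
\]
If $\varphi$ depends on $t$, then $[\sX,\sZ[\varphi]]=\sZ[\dot\varphi]-(D_yF\,(h+th'))\up$. By \eqref{eq:Htan}, if $\sZ[\varphi]$ is tangent to $N$, then so is $\sZ[\dot\varphi]$.

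Take $\varphi(t):=(-tg(t),g(t))$, for which $\sZ[\varphi]=G\up$ on $N$. At each $x\in N$, the analytic curve $s\mapsto\sZ[\varphi(s)](x)$ has its value and all its derivatives at $s=t$ in $T_x\cO$. Hence it lies in $T_x\cO$. For every fixed $s\in I$, this shows that
\[
(t-s)\,g(s)\cdot\partial_y+g(s)\cdot\partial_v\in\cT .
\]
By time reversal, also $(-t-s)\,g(s)\cdot\partial_y-g(s)\cdot\partial_v\in\cT$. For $s\ne0$, adding the two fields gives $g(s)\cdot\partial_y\in\cT$, and then $g(s)\up\in\cT$. Thus $\cS(y)\subset E$ at all points of $N$ with $t\ne0$. These spaces span $H$, so $H\subset E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:no}}

\begin{proof}
Suppose that the error is at most $\epsilon<\rad(\Phi)$ for all time, and take $E$ from Lemma \ref{lem:flat}. By (i) and uniqueness for ODEs, $e:=y-\bar y$ stays in $E$. It solves a system of the form \eqref{eq:gen}, with
\[
f(t,e,\xi)=F(\bar y(t)+e,\xi)-F(\bar y(t),0),\qquad\Pi(t,e)=Ae+A\bar y(t)+c,\qquad\cR_0=\{0\}.
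\]
If $E=\{0\}$, the output does not depend on the input. This is impossible, since the two test signals in \textbf{SM} \ref{app:vol} require different outputs at time $\tau$. Otherwise, (ii) and \eqref{eq:mono} give $\mu(t_0+1,0)>0$. By Lemma \ref{lem:vol}, $\mu(t,0)$ then grows exponentially. But $|f|\le2$, so $\mu(t,0)=O(t^{3\dim E})$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:yes}}\label{app:quad}

\subsection{Proof of Lemma \ref{lem:quad}}

\begin{proof}
\textbf{Step 1: (Damped cascades)} For $a>0$, let $\phi=J_af$ solve $(\partial_t+a)^4\phi=a^4f$ with zero initial data. Thus $J_a$ is convolution with the probability density $g_a(\tau)=a^4\tau^3e^{-a\tau}/6$ on $[0,\infty)$. A \emph{cascade} is a finite list of scalar signals
\[
\phi_j=J_{a_j}f_j,\qquad f_j=\ell_j(u)+Q_j(\phi_1,\dots,\phi_{j-1}),
\]
where $\ell_j$ is linear, and $Q_j$ is a polynomial of degree at most two without constant term.

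If $f(t)=\Theta(u_t)$, with $\Theta\in C(\cH)$ and $\Theta(0)=0$, then $J_af(t)=(J_a\Theta)(u_t)$, where
\[
(J_a\Theta)(h):=\int_0^\infty g_a(\tau)\,\Theta\big(h(\cdot+\tau)\big)\,d\tau .
\]
So every signal in a cascade is given by a continuous functional on $\cH$ that vanishes at $0$. Let $\cA$ be the span of these functionals, over all cascades.

Since histories are $1$-Lipschitz and $\Theta$ is uniformly continuous, $J_a\Theta\to\Theta$ uniformly as $a\to\infty$. Cascades can be concatenated, so $\Theta,\Theta'\in\cA$ implies $J_a(\Theta\Theta')\in\cA$. It follows that the closure of $\R+\cA$ is an algebra. It separates points, because the integrals $\int g_ah$, $a>0$, determine $h$ by uniqueness of the Laplace transform. By the Stone--Weierstrass theorem, an affine function of some cascade approximates $\Phi$ within $\epsilon/2$, for all $u\in K$ and $t\ge0$. We fix this cascade.

\textbf{Step 2: (Reversible friction)} Let $\theta(t):=\tanh(\lambda t)$. We replace each equation $(\partial_t+a)^4\phi=a^4f$ of the cascade by
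\begin{equation}\label{eq:rev}
\phi^{(4)}+4a\theta\,\phi^{(3)}+6a^2\ddot\phi+4a^3\theta\,\dot\phi+a^4\phi=a^4f,
\end{equation}
again with zero initial data. For $w=(\phi,\dot\phi,\ddot\phi,\phi^{(3)})$, this is an exponentially stable system with constant coefficients, perturbed by $1-\theta$ times a constant matrix. We have $\int_0^\infty(1-\theta)\,dt=\lambda^{-1}\log2$. Duhamel's formula gives
\[
\sup_{[0,t]}|w|\le C\sup|f|+\frac C\lambda\sup_{[0,t]}|w|,\qquad\sup_{[0,t]}|\phi-J_af|\le\frac C\lambda\sup_{[0,t]}|w|,
\]
with $C=C(a)$. By induction along the cascade, the modified signals converge to the original ones as $\lambda\to\infty$, uniformly over $u\in K$ and $t\ge0$. For large $\lambda$, they and their first three derivatives are uniformly bounded. We fix such a $\lambda$, for which the total error is at most $\epsilon$. From now on, $\phi_j$ and $f_j$ refer to the modified cascade.

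\textbf{Step 3: (The clock)} Let $\cK$ be the algebra of functions of $t\in\R$ that are polynomials in $\theta$, $\cos t$ and $\sin t$. Its elements are bounded, and it is closed under differentiation, as $\dot\theta=\lambda(1-\theta^2)$. Let $\cK^+$ and $\cK^-$ be its even and odd parts. Then $\cK^+$ is the union of the finite-dimensional spaces
\[
\cV_D:=\mathrm{span}\{\theta^{2i}\cos kt,\ \theta^{2i+1}\sin kt\mid0\le i,k\le D\},\qquad D\ge1 .
\]
The second derivative maps $\cV_D$ into $\cV_D+\theta^2\cV_D$, and $\theta^2\in\cV_D$. Hence the functions in a basis of $\cV_D$ solve a Newton system with quadratic forces. Their initial velocities vanish, because they are even.

We single out the even functions $\chi_0:=1$, $\chi_1:=\cos t$ and $\chi_2:=\theta\sin t$. Every odd monomial contains a factor $\sin t$ or $\theta$, and
\[
\sin t=-\dot\chi_1,\qquad\theta=\chi_1\dot\chi_2+(\dot\theta\chi_1-\chi_2)\,\dot\chi_1 .
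\]
Consequently,
\begin{equation}\label{eq:odd}
\cK^-=\cK^+\dot\chi_1+\cK^+\dot\chi_2 .
\end{equation}

\textbf{Step 4: (Elimination of velocities)} For each equation \eqref{eq:rev} of the cascade, we introduce six position variables,
\[
\chi_i\phi\qquad\text{and}\qquad\psi_i:=\chi_i\ddot\phi+o_i\dot\phi,\qquad\text{where } o_i:=4a\theta\chi_i-2\dot\chi_i\in\cK^-,\quad i=0,1,2 .
\]
Let $\cN:=\cK^+\ddot\phi+\cK^-\dot\phi+\cK^+\phi$, regarded as a set of differential expressions in $\phi$. The product rule shows that the second derivative of $\chi_i\phi$ belongs to $\cN$. Moreover,
\[
\ddot\psi_i=\chi_i\big(\phi^{(4)}+4a\theta\phi^{(3)}\big)+(\ddot\chi_i+2\dot o_i)\ddot\phi+\ddot o_i\dot\phi .
\]
By \eqref{eq:rev}, $\ddot\psi_i$ is thus the sum of $a^4\chi_if$ and an element of $\cN$.

Next, we note that
\[
2\dot\chi_i\dot\phi=\chi_i\psi_0-\psi_i,\qquad\ddot\phi=\psi_0-4a\theta\dot\phi .
\]
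Together with \eqref{eq:odd}, these identities express every element of $\cN$ as a linear combination of $\phi,\psi_0,\psi_1,\psi_2$, with coefficients in $\cK^+$ that do not depend on the input.

\textbf{Step 5: (Conclusion)} Only finitely many such coefficients occur. Choose $D$ so that $\cV_D$ contains all of them. Let $Y$ consist of a basis of $\cV_D$, together with the six variables for each $\phi_j$. The elements of $\cN$ that occur above are then quadratic in $Y$. Each term $\chi_if_j$ is a linear combination of products $\chi_iu_k$, $\chi_i\phi_l$ and $(\chi_i\phi_l)\phi_{l'}$, and so has degree at most two in $(Y,u)$.

Therefore $\ddot Y=\cF(Y,u)$ for a fixed polynomial $\cF$ of degree at most two. Since each $\phi_j$ and its first three derivatives vanish at $t=0$, we have $\dot Y(0)=0$, and $Y(0)$ does not depend on $u$. By Step 2, $Y$ is uniformly bounded, and an affine function of its components $\phi_j$ approximates $\Phi$ within $\epsilon$.
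\end{proof}

\subsection{Proof of Theorem \ref{thm:yes}}

\begin{proof}
Take the system of Lemma \ref{lem:quad}, and a ball that contains all values of $(Y,u)$. By polarization, each component of $\cF$ is a sum of univariate polynomials of degree at most two, evaluated at linear forms $\ell$ of $(Y,u)$.

Suppose that $\sigma$ agrees with a polynomial of degree $d\ge2$ on an open interval. Fix a small $s>0$, and let $\beta$ range over a compact subinterval. On the ball, the functions $\sigma(s\ell+\beta)$ are then translates of a single polynomial of degree $d$ in $\ell$. Their span contains all derivatives of this polynomial, and hence all polynomials in $\ell$ of degree at most $d$. We can thus write
\[
\cF(Y,u)=B\sigma(W'Y+Vu+b')
\]
on the ball, without any error.

Given $u\in K$, define $y$ by integrating $\sigma(W'Y+Vu+b')$ twice from zero initial data. Then $Y=Y_0+By$ for all $t\ge0$. Hence $y$ is the unique solution from rest of the neural oscillator \eqref{eq:lift}, and it exists for all time. The affine function of $Y$ in Lemma \ref{lem:quad} is an affine read-out of $y$, which completes the proof.
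\end{proof}

\end{document}
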